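# Multi-Scale Margin Bounds for Thresholded Ensembles in Ordinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive new large-margin bounds of the absolute error for thresholded ensembles. The bound of Lin and Li pays $K-1$ times for the complexity of the ensemble at margin $\Delta$. We show that the $j$-th payment can be made at margin $\max\{\Delta,w_j\}$, where $w_j$ is the shortest span of $j$ consecutive thresholds. The resulting bound has no logarithmic factors, holds for every set of confidence functions, and allows the thresholds to be learned. For evenly spread thresholds and a fixed VC-dimension $d$, its complexity term is of order $(K+\Delta^{-d/(d+1)})/\sqrt N$. Up to constant factors in value and in scale, the bound is the best possible in terms of the spans and the margin dimension, and it is within $O(\log K)$ of optimal for each individual hypothesis set. A second bound also adapts to the sizes of the training errors.

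## 1 Introduction

Ordinal regression asks for a rule that assigns one of $K$ ordered ranks to each input. Since a prediction far from the true rank is worse than a nearby one, rules are commonly compared by their absolute error. Many algorithms compute a real potential and cut it into ranks with $K-1$ thresholds [1, 2, 3].

Lin and Li [4] took the potential to be a weighted ensemble, and proved that large margins imply a small out-of-sample absolute error. Their proof reduces the problem to binary classification and applies the theorem of Schapire et al. [5]. Binary margin bounds have become much sharper since then. However, a reduction of this kind treats the thresholds as $K-1$ separate chances to overfit. In fact they share one potential, and changing a prediction by $j$ ranks requires moving that potential across $j$ thresholds. An ensemble can make far fewer large moves than small ones.

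In this work, we turn this observation into a bound in which every error size has its own margin. We also prove lower bounds of the same form. The main tool is a chaining inequality that needs approximations from one side only, and hence applies to discontinuous losses with many levels.

Section 2 recalls the model. Section 3 reviews the earlier bounds and states ours. We prove the lower bounds in Sect. 4, compare rates in Sect. 5, and conclude in Sect. 6. The upper bounds are proved in Appendix A.

## 2 The Thresholded Ensemble Model

The training set $\mathcal S=\{(x_n,y_n)\}_{n=1}^N$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{1,\dots,K\}$, where $K\ge2$. We write $\mathcal S_u$ for the uniform distribution on $\mathcal S$, $\mathcal E$ for expectation, and $[\![\cdot]\!]$ for an indicator. The letters $C$ and $c$ denote positive universal constants, which may change between occurrences. We make the usual measurability assumptions on suprema.

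Let $\mathcal H$ be a set of confidence functions $h\colon\mathcal X\to[-1,1]$. A thresholded ensemble is a rule

$$G(x)=1+\sum_{k=1}^{K-1}[\![H(x)>\theta_k]\!],\qquad H=\sum_{t=1}^T\alpha_th_t,\qquad \theta_1\le\dots\le\theta_{K-1},$$

with $h_t\in\mathcal H$ and $\alpha_t\in\mathbb R$. Its absolute error is $E_A(G,\mathcal D)=\mathcal E_{(x,y)\sim\mathcal D}|G(x)-y|$.

Dividing $H$ and $\theta$ by a positive number does not change $G$. We therefore assume throughout that $\sum_t|\alpha_t|\le1$, and denote the set of such potentials by $\mathcal F$. This set is convex and symmetric. The thresholds are unrestricted. Lin and Li divide by $\sum_t|\alpha_t|+\sum_k|\theta_k|$, so their normalization is a special case of ours.

## 3 Multi-Scale Bounds for Thresholded Ensembles

Suppose that $\mathcal H$ consists of binary classifiers, is closed under negation, and has VC-dimension $d$. With $\hat d=d+K-1$, Lin and Li [4, Theorem 1] bound $E_A(G,\mathcal D)$ by the training error at margin $\Delta$ plus

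$$O\left(\frac K{\sqrt N}\left(\frac{\hat d\log^2(N/\hat d)}{\Delta^2}+\log\frac1\delta\right)^{1/2}\right).\tag{1}$$

Other bounds for thresholded rules appear in [1, 2, 6, 7].

Known tools improve (1) in two ways. The first is to apply a better binary bound to each threshold. Rademacher complexity [8] removes the logarithm, and the bounds in [9, 10, 11] are sharper when the training error is small. The ratio $d/\Delta^2$ can also be replaced by a margin dimension, studied by Alon et al. [12] and da Cunha et al. [13]. Zou's inequality for partial concept classes [14], which builds on [15], allows this replacement without a logarithmic loss. This route pays for every threshold at margin $\Delta$.

The second way is to fix the thresholds in advance, smooth the whole loss, and use the contraction principle [16]. This benefits from well-separated thresholds. However, it pays a Lipschitz constant of at least $1/\Delta$, even when $\mathcal H$ is very simple.

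Our bound has the shape of the dimension integral of Rudelson and Vershynin [17]. Their theorem does not apply directly, because the loss jumps at each threshold, and its dimension at the scale of one rank can be infinite.

### 3.1 Margins and Spans

**Definition 1.** *Consider a thresholded ensemble $G$ and a number $\Delta>0$.*

1. *The margin $\rho_k(x,y)$ is $H(x)-\theta_k$ if $y>k$, and $\theta_k-H(x)$ otherwise. The number of margin violations is $\ell_\Delta(x,y)=\sum_{k}[\![\rho_k(x,y)\le\Delta]\!]$.*
2. *For $1\le j\le K-1$, the $j$-th span and the $j$-th effective margin are*
$$w_j=\min_{1\le k\le K-j}(\theta_{k+j-1}-\theta_k),\qquad \Delta_j=\max\{\Delta,w_j\}.$$

The margins are those of [4]. Note that $\Delta=\Delta_1\le\Delta_2\le\dots\le\Delta_{K-1}$.

**Training errors:** Let $\tau_j$ be the fraction of training examples with $\ell_\Delta\ge j$. The $\Delta$-absolute error is

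$$E_A(G,\mathcal S_u,\Delta)=\frac1N\sum_{n=1}^N\ell_\Delta(x_n,y_n)=\sum_{j=1}^{K-1}\tau_j .$$

**Margin dimension:** Let $V(\gamma)$ be the supremum of all $m$ for which some $x_1,\dots,x_m$ have the following property: for every $\epsilon\in\{-1,1\}^m$, some $H\in\mathcal F$ satisfies $\epsilon_iH(x_i)>\gamma$ for all $i$. The function $V$ is nonincreasing, and vanishes for $\gamma\ge1$. Apart from the strict inequality, it is the $\gamma$-VC dimension of [12]. Under the conditions of (1), it is known that

$$V(\gamma)\le Cd/\gamma^2\qquad\text{and}\qquad V(\gamma)\le C_d\,\gamma^{-2d/(d+1)},\tag{2}$$

where $C_d$ depends only on $d$. See [13] and [12], respectively.

### 3.2 Large-Margin Bounds

Fix $0<\delta<1$, and let $z=\ln(e/\delta)$. A bound that involves an infinite dimension is read as $+\infty$.

**Theorem 1.** *Consider any set $\mathcal H$ of confidence functions. With probability at least $1-\delta$ over $\mathcal S$, all thresholded ensembles $G$ and all $\Delta>0$ satisfy*

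$$E_A(G,\mathcal D)\le E_A(G,\mathcal S_u,\Delta)+\frac C{\sqrt N}\left(\sum_{j=1}^{K-1}\sqrt{V(\Delta_j/4)}+K\sqrt z\right).$$

*Proof.* We regard the true loss and the margin loss as the two ends of an interval. Locating this interval to within about $j$ ranks is a binary problem whose dimension is of order

$$v_j=V(\Delta_j/4)+\lceil K/j\rceil.\tag{3}$$

One-sided chaining then combines these problems over all $j$. Appendix A gives the full argument. □

Whether the error is at least $j$ is decided by a single threshold on each side of the true rank, where the margin is only $\Delta$. Thus, Theorem 1 is not a sum of binary bounds, and the larger margins $\Delta_j$ appear only in the total.

The same argument shows that the $j$-th term is small when few training examples violate $j$ margins. For $v\ge1$ and $0\le t\le1$, let

$$\Psi(v,t)=\sqrt{\frac tN}\left(\sqrt v\,\ln\frac{e^2}t+\sqrt z\right),\qquad \beta(v)=\frac{v\ln^2(e+N/v)+z}N,$$

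with $\Psi(v,0)=0$.

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-\delta$, all $G$ and all $\Delta>0$ satisfy*

$$E_A(G,\mathcal D)\le E_A(G,\mathcal S_u,\Delta)+C\sum_{j=1}^{K-1}\bigl(\Psi(v_j,\tau_j)+\beta(v_j)\bigr).$$

For example, if $\tau_j\le e^{1-j}$, the $\Psi$-terms add up to $O\bigl(\sqrt{(V(\Delta/4)+K+z)/N}\bigr)$, wherever the thresholds lie.

We now return to the hypothesis sets of Lin and Li.

**Corollary 1.** *Under the conditions of (1), the sum in Theorem 1 is at most $C\sqrt d\,\sum_j1/\Delta_j$. If adjacent thresholds are at least $s>0$ apart, it is also at most*

$$C_d\left(\Delta^{-d/(d+1)}+K^{1/(d+1)}s^{-d/(d+1)}\right).$$

*Proof.* Apply (2). For the second claim, use $\Delta_j\ge(j-1)s$ and $\sum_{i\le K}i^{-d/(d+1)}\le(d+1)K^{1/(d+1)}$. □

Since $\Delta_j\ge\Delta$, the first claim already gives (1) with $d$ in place of $\hat d$ and without $\log^2(N/\hat d)$. The spacing condition holds with $s=2\Delta$ whenever each rank has one training example without violations. When $s$ is of order $1/K$, the second claim gives the rate in the abstract.

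## 4 Lower Bounds for Thresholded Ensembles

Fix $\Delta>0$ and an ordered vector $\theta$, with spans $w_j$ and effective margins $\Delta_j$. Define the worst expected gap

$$\Gamma=\sup_{\mathcal D}\ \mathcal E_{\mathcal S}\sup_G\bigl(E_A(G,\mathcal D)-E_A(G,\mathcal S_u,\Delta)\bigr),$$

where $G$ ranges over the thresholded ensembles whose $j$-th effective margin is at least $\Delta_j$ for every $j$. Integrating the tail bound of Theorem 1 gives

$$\Gamma\le C\sum_{j=1}^{K-1}\sqrt{\frac{1+V(\Delta_j/4)}N}.\tag{4}$$

We show that (4) is nearly tight for each $\mathcal H$, and tight for the worst $\mathcal H$ with a given bound on $V$. Both proofs use the next two devices.

**Under-sampled points:** Draw $N\ge m$ points uniformly from a set of size $m$, and let $\hat p_1,\dots,\hat p_m$ be the observed frequencies. Call point $i$ under-sampled if $\hat p_i<1/m$. Then

$$\mathcal E\sum_{i=1}^m\left(\frac1m-\hat p_i\right)_+\ge\sqrt{\frac{m-1}{40N}}.\tag{5}$$

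Indeed, for $m\ge2$ the centered binomial variable $X=N/m-N\hat p_i$ has variance $s^2\ge N/(2m)\ge1/2$. Its fourth moment is at most $s^2+3s^4\le5s^4$. Hölder's inequality gives $\mathcal EX_+=\frac12\mathcal E|X|\ge s/(2\sqrt5)$, and (5) follows.

**Parked thresholds:** To park a threshold, we place it below $-1-\Delta$, below all unparked thresholds, and at distance at least $w_{K-1}$ from every other threshold. It causes no violation on examples of rank $K$. Any $j$ consecutive thresholds that include a parked one have span at least $w_j$.

### 4.1 Every Hypothesis Set

**Theorem 3.** *For every $\mathcal H$, $\theta$, $\Delta$, and $N\ge\max\{2,V(\Delta)\}$,*

$$\Gamma\ge c\max_j\ j\sqrt{\frac{1+V(\Delta_j)}N}\ge\frac c{1+\ln K}\sum_{j=1}^{K-1}\sqrt{\frac{1+V(\Delta_j)}N}.$$

*Proof.* First let $\mathcal D$ be uniform on two examples $(x,1)$ and $(x,K)$, and let $H=0$. By translating $\theta$ far to the left or right, we can make both the absolute error and $\ell_\Delta$ equal $K-1$ on either example and $0$ on the other. Then (5) gives

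$$\Gamma\ge(K-1)/\sqrt{40N}.\tag{6}$$

This handles every $j$ with $V(\Delta_j)\le1$.

For any other $j$, let $\mathcal D$ be uniform on $V(\Delta_j)$ points that witness the dimension, all with rank $K$. Take $j$ consecutive thresholds of $\theta$ with span $w_j$, translate them into $[-\Delta_j,0]$, and park the others. No span decreases. Choose $H<-\Delta_j$ on the under-sampled points, and $H>\Delta_j$ on the rest. Both losses equal $j$ on the former and $0$ on the latter, so (5) gives the first inequality. The second follows from $\sum_{j<K}1/j\le1+\ln K$. □

### 4.2 Every Dimension Profile

**Theorem 4.** *Let $\phi\colon(0,\infty)\to\{1,2,\dots\}$ be nonincreasing with $\phi(1)=1$. For every $\theta$, $\Delta$, and $N\ge\max\{2,\phi(\Delta)\}$, there is a set $\mathcal H$ of confidence functions on a finite domain such that $V\le\phi$ and*

$$\Gamma\ge c\sum_{j=1}^{K-1}\sqrt{\frac{\phi(2\Delta_j)}N}.$$

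*Proof.* We let each binary digit of the error overfit its own input coordinate. Let $\kappa$ be the largest $j$ with $w_j\le\Delta$. Suppose that we are given $L\ge1$ and numbers $r_0,\dots,r_{L-1}$ with

$$r_0>\Delta,\qquad r_{i+1}\ge2r_i,\qquad r_{L-1}\le1,\qquad\kappa(2^L-1)\le K-1.$$

**The hypothesis set:** Put $M_i=\phi(r_i)-1$ for $i<L$, $M_L=0$, and $m_i=M_i-M_{i+1}$. On $\mathcal X=\prod_{i<L}\{0,\dots,m_i\}$, let $\mathcal H$ consist of all functions

$$h(x)=\sum_{i<L}r_i\left(b_i(x_i)-\tfrac12\right),\qquad b_i\colon\{0,\dots,m_i\}\to\{0,1\}.$$

They satisfy $|h|\le r_{L-1}\le1$. Every $H\in\mathcal F$ has the form $\sum_lg_l(x_l)$ with $|g_l|\le r_l/2$.

Given $\gamma$, let $i$ be the number of indices $l$ with $r_l\le\gamma$. The terms with $l<i$ contribute at most $\gamma$ in absolute value. Hence the other terms determine the sign of $H$ wherever $|H|>\gamma$. If $i=L$, then $V(\gamma)=0$. Otherwise their sum lies in a linear space of dimension $1+M_i$, so $V(\gamma)\le\phi(r_i)\le\phi(\gamma)$.

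**The thresholds:** For $0\le k<2^L$ with binary digits $k_i$, let $\pi(k)=\sum_ir_i(k_i-\frac12)$. Adding $2^i$ to $k$ sets some digit $i'\ge i$ and clears the digits $i,\dots,i'-1$. Therefore, when $k+2^i<2^L$,

$$\pi(k+2^i)-\pi(k)=r_{i'}-\sum_{i\le l<i'}r_l\ge r_i>\Delta.\tag{7}$$

Place $\kappa$ thresholds at each of $\pi(0),\dots,\pi(2^L-2)$, and park the rest. Let $x$ be uniform and $y=K$. By (7), for $H=h$ both losses equal $\kappa\sum_i2^i(1-b_i(x_i))$.

Choose $b_i=0$ exactly on the under-sampled values of $x_i$. We have

$$\sum_i2^i\sqrt{M_i}\le\sum_i2^i\sum_{l\ge i}\sqrt{m_l}\le2\sum_l2^l\sqrt{m_l}.$$

Thus, by (5), the expected gap is at least

$$c\,\kappa\sum_{i<L}2^i\sqrt{(\phi(r_i)-1)/N}.\tag{8}$$

**The scales:** Let $T_j=\sqrt{(\phi(2\Delta_j)-1)/N}$. The sum in the theorem is at most

$$\frac{K-1}{\sqrt N}+\sum_{j<2\kappa}T_j+\sum_{j\ge2\kappa}T_j.$$

It suffices to attain a constant fraction of the largest of these three parts. For the first part, use (6) with $\mathcal H=\{0\}$.

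The second part vanishes if $2\Delta>1$. Otherwise take $L=1$ and $r_0=2\Delta$. No effective margin decreases, because $\Delta_j=\Delta$ for $j\le\kappa$, and longer runs contain a parked threshold. Then (8) suffices.

For the third part, take $r_i=w_{\kappa2^{i+1}}$ for all $i\ge0$ such that this span is defined and at most $1$. If there is no such $i$, the part vanishes. Otherwise the conditions on the $r_i$ hold, since $w_{2\kappa}>\Delta$ and $w_{2j}\ge2w_j$.

A run of $j$ unparked thresholds with $\kappa2^i<j\le\kappa2^{i+1}$ occupies more than $2^i$ positions. By (7), its span is at least $r_i\ge w_j$, so again no effective margin decreases. Finally, $T_j\le\sqrt{(\phi(r_i)-1)/N}$ for $\kappa2^{i+1}\le j<\kappa2^{i+2}$, and $T_j=0$ for $j\ge\kappa2^{L+1}$. Hence (8) suffices here too. □

In particular, the sum in (4) cannot be replaced by the maximum in Theorem 3. With $w_j=(j-1)/K$, $\Delta=1/K$, and $\phi(\gamma)=\lceil\gamma^{-2}\rceil$, the two differ by a factor of order $\log K$.

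## 5 Comparisons

Consider decision stumps in a fixed input dimension, for which $1+V(\gamma)=\Theta(1/\gamma)$ on $(0,1]$ [12]. Let $K\ge3$, and let the thresholds have equal spacing $s$, with $\Delta\le s\le1/K$. We apply (4), and Theorem 3 with $j=1$ and $j=K-1$. For $N\ge\max\{2,V(\Delta)\}$, this gives

$$\Gamma=\Theta\left(\frac{\sqrt{1/\Delta}+\sqrt{K/s}}{\sqrt N}\right).$$

Table 1 compares this rate with those we obtain from the earlier tools of Sect. 3. Every row is granted our normalization.

**Table 1.** Order of $\sqrt N$ times the complexity term, for decision stumps and fixed $\delta$

| method | general | $s=1/K,\ \Delta=1/K^2$ |
|---|---|---|
| Lin and Li [4], logarithm omitted | $K^{3/2}/\Delta$ | $K^{7/2}$ |
| Rademacher bound [8] for each threshold | $K/\Delta$ | $K^3$ |
| contraction [16], thresholds fixed in advance | $1/\Delta$ | $K^2$ |
| Zou's inequality [14] for each threshold | $K/\sqrt\Delta$ | $K^2$ |
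| Theorem 1, matched by Theorem 3 | $\sqrt{1/\Delta}+\sqrt{K/s}$ | $K$ |

In the last column, the sample size that guarantees a constant gap drops from order $K^4$ to order $K^2$.

**Limitations:** Our upper and lower bounds evaluate the dimension at scales that differ by a constant factor. For a particular $\mathcal H$, Theorem 1 may lose the factor $\log K$ left open by Theorem 3. For instance, contraction can be better by this factor when $V(\gamma)$ grows like $\gamma^{-2}$. We also do not claim that the logarithms in Theorem 2 are optimal. For $K=2$, those in [9, 10, 11] can be smaller.

## 6 Conclusion

We proved large-margin bounds in which errors of $j$ ranks are charged at the span of $j$ thresholds. They hold for all hypothesis sets and for learned thresholds, and can be polynomially smaller than the earlier bounds. The lower bounds show that the sum over scales is necessary. Future work could determine the best logarithms in Theorem 2, or design boosting algorithms that enlarge all the effective margins together.

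## A Proof of Theorems 1 and 2

### A.1 One-Sided Chaining

Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and let $\sigma_{N+i}=-\sigma_i$. Given a target $u\in\mathbb R^{2N}$, the *shortfall* of $f\in\mathbb R^{2N}$ is the vector $\xi(f)$ with coordinates $\bigl(\sigma_i(u_i-f_i)\bigr)_+$. All norms are Euclidean.

Ordinary chaining needs successive approximations to be close to each other. Two vectors with small shortfall can be far apart, but the next lemma shows that small shortfall is enough. Chaining with code lengths appears in [18]. The idea of conditioning on the earlier approximations, one coordinate at a time, comes from Zou's proof for binary labels [14].

**Lemma 1.** *Let $\mathcal W\subset\mathbb R^{2N}$ be countable, and let $L\colon\mathcal W\to\mathbb R$ satisfy $\sum_fe^{-L(f)}\le\frac12$. With probability at least $1-\delta$ over $\sigma$, the following holds for every $u$ and every chain $f_1,\dots,f_m\in\mathcal W$ with $\xi(f_m)=0$, where $f_0=0$:*

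$$\langle\sigma,u\rangle\le8\sum_{k=1}^m\bigl(\|\xi(f_{k-1})\|+\|\xi(f_k)\|\bigr)\left(\sum_{l=1}^kL(f_l)+\ln\frac1\delta\right)^{1/2}.\tag{9}$$

*Proof.* Suppose that the set $B$ of sign vectors for which the claim fails has probability greater than $\delta$. For each $\sigma\in B$, fix a target and a chain that violate (9).

**Pruning:** For a nonempty finite sequence $\omega$ in $\mathcal W$, let $L(\omega)$ be the sum of $L$ over its entries. Then $\sum_\omega e^{-L(\omega)}\le1$. Let $B_\omega$ be the set of $\sigma\in B$ whose chain begins with $\omega$.

While some nonempty $B_\omega$ has probability below $\delta e^{-L(\omega)}$, delete it from $B$. Each $\omega$ is used at most once, so we delete probability at most $\delta$. At the end, $B$ is nonempty, and every nonempty $B_\omega$ has probability at least $\delta e^{-L(\omega)}$.

Let $s$ be the mean of $\sigma$ on such a $B_\omega$. By Jensen's inequality and $\cosh t\le e^{t^2/2}$,

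$$\Pr(B_\omega)\,e^{\|s\|^2/2}\le\mathcal Ee^{\langle s,\sigma\rangle/2}\le e^{\|s\|^2/4}.$$

Hence

$$\|s\|\le2\bigl(L(\omega)+\ln(1/\delta)\bigr)^{1/2}.\tag{10}$$

**One link:** From now on, let $\sigma$ be uniform on $B$, so that $u$, $m$, and the chain are random. Put $f_k=f_m$ for $k>m$. Let $\Pi_k$ be the partition of $B$ according to $(f_1,\dots,f_{\min\{k,m\}})$. Then $\Pi_0$ is trivial, and $\Pi_k$ refines $\Pi_{k-1}$. Let $s_k=\mathcal E[\sigma\mid\Pi_k]$.

Fix a coordinate $i$ and a cell of $\Pi_k$. With expectations taken on that cell, define for real $t$

$$g(t)=\mathcal E\,\sigma_i(u_i-t),\qquad \eta(t)=\mathcal E\bigl(\sigma_i(u_i-t)\bigr)_+.$$

The function $g$ is affine with slope $-s_{k,i}$, the function $\eta$ is convex, and $\mathcal E|u_i-t|=2\eta(t)-g(t)$. We claim that for all $t_0$ and $t_1$,

$$g(t_0)_+\le g(t_1)_++4|s_{k,i}|\bigl(\eta(t_0)+\eta(t_1)\bigr).\tag{11}$$

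We may assume $g(t_0)>0$. Let $t=t_1$ if $g(t_1)\ge0$, and otherwise let $t$ be the zero of $g$ between $t_0$ and $t_1$. In both cases $g(t)=g(t_1)_+\ge0$. Therefore

$$|t-t_0|\le\mathcal E|u_i-t|+\mathcal E|u_i-t_0|\le2\eta(t)+2\eta(t_0)\le4\max\{\eta(t_0),\eta(t_1)\}.$$

Since $g(t_0)-g(t)=s_{k,i}(t-t_0)$, this proves (11).

**Telescoping:** Let $Y_{k,i}=\mathcal E[\sigma_i(u_i-f_{k,i})\mid\Pi_k]$. Apply (11) with $t_0=f_{k-1,i}$ and $t_1=f_{k,i}$, which are constant on each cell of $\Pi_k$. Averaging over the cells, and using Jensen's inequality on the left, we get

$$\mathcal E(Y_{k-1,i})_+\le\mathcal E(Y_{k,i})_++4\,\mathcal E\Bigl[|s_{k,i}|\bigl(\xi_i(f_{k-1})+\xi_i(f_k)\bigr)\Bigr].$$

We have $Y_{0,i}=\mathcal E\sigma_iu_i$, and $Y_{k,i}\le0$ once $k$ reaches the largest chain length. Summing over $k$ and $i$ and applying the Cauchy–Schwarz inequality gives

$$\mathcal E\langle\sigma,u\rangle\le4\,\mathcal E\sum_k\|s_k\|\bigl(\|\xi(f_{k-1})\|+\|\xi(f_k)\|\bigr).$$

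The terms with $k>m$ vanish. For $k\le m$, the cell containing $\sigma$ is $B_{(f_1,\dots,f_k)}$, so (10) applies. Thus (9) holds on average over $B$, although it fails at every point of $B$. This is a contradiction. □

### A.2 Interval Losses

A partial concept is a vector in $\{0,1,\star\}^n$. A class of partial concepts shatters a set of coordinates if it realizes every $\{0,1\}$-pattern there, and its VC-dimension is the largest size of such a set. A vector in $\{0,1\}^n$ *conflicts* with a partial concept at the coordinates where the concept has the opposite binary value. We use the following result of Alon, Hanneke, Moran, and Waknine, also stated in [14].

**Lemma 2 ([15, Theorem 2.4]).** *There is a universal constant $C_0$ with the following property. Let $v\ge1$ and $0<\varepsilon\le\frac12$. For every class in $\{0,1,\star\}^n$ of VC-dimension at most $v$, there is a list of at most $\exp(C_0v\ln^2(1/\varepsilon))$ vectors in $\{0,1\}^n$ such that each concept has at most $\varepsilon n$ conflicts with some vector in the list.*

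An *interval loss* is a pair of functions $a\le b$ from examples to $\{0,\dots,M\}$. A family of interval losses *shatters examples $Z_1,\dots,Z_m$ with gap $g$* if there are integers $s_i\ge0$ such that, for every $I\subseteq\{1,\dots,m\}$, some member satisfies

$$a(Z_i)\ge s_i+g\quad(i\in I),\qquad b(Z_i)\le s_i\quad(i\notin I).$$

Repeated examples are allowed.

Let $J=\{1,2,4,\dots\}\cap[1,M]$. We call the family *graded* if each member carries integers $v_j\ge M/j$, for $j\in J$, with the following property. For all $j$ and $v$, the members with $v_j\le v$ shatter at most $5v$ examples with gap $2j-1$.

Write $P$ and $P_N$ for averages under $\mathcal D$ and $\mathcal S_u$. For each member, let

$$p_j=P[\![a\ge3j-2]\!],\qquad t_j=P_N[\![b\ge j]\!],\qquad q_j=\max\{p_j,t_j\}.$$

Differentiation shows that $\Psi(v,t)$ is increasing and concave in $t\in[0,1]$, that $\Psi(v,t)/\sqrt t$ is decreasing in $t$, and that $\Psi$ and $\beta$ are nondecreasing in $v$.

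**Lemma 3.** *For a graded family, with probability at least $1-\delta$, every member satisfies*

$$Pa\le P_Nb+C\sum_{j\in J}j\,\Psi(v_j,q_j),\tag{12}$$

$$\Psi(v_j,q_j)\le C\bigl(\Psi(v_j,t_j)+\beta(v_j)\bigr)\quad\text{for all }j\in J.\tag{13}$$

*Proof.* Draw i.i.d. examples $Z_1,\dots,Z_{2N}$, and independently draw $\sigma$ as in Subsect. A.1. The examples with $\sigma_i=-1$ form $\mathcal S$. The others form an independent ghost sample, with average $P_N'$. We first condition on $Z_1,\dots,Z_{2N}$, and write $a_i=a(Z_i)$ and $b_i=b(Z_i)$.

**Building approximations:** As in [15], we refine a numerical approximation by repeated use of Lemma 2. Let $j_1,\dots,j_{3|J|}$ be the sequence $1,1,1,2,2,2,4,\dots$, which contains each element of $J$ three times. Put $R_k=j_1+\dots+j_k$ and $R_0=0$. Then

$$R_{k-1}\ge3(j_k-1),\qquad R_k\le6j_k,\qquad M\le R_{3|J|}\le6M.$$

A *run* starts from $f=0$ and performs the steps $k=3|J|,\dots,1$ in this order. Step $k$ adds $j_k\chi$ to $f$, for some $\chi\in\{0,1\}^{2N}$. Just before that step, each member $(a,b)$ defines a partial concept, whose $i$-th coordinate is

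$$1\ \text{ if }a_i\ge f_i+R_{k-1}+1,\qquad0\ \text{ if }b_i\le f_i+j_k-1,\qquad\star\ \text{ otherwise}.$$

The two levels differ by at least $2j_k-1$. Hence the concepts of the members with $v_{j_k}\le v$ have VC-dimension at most $5v$. For this class and each integer $\mu\ge1$, fix a list from Lemma 2 with $\varepsilon=e^{-\mu}$. We allow two kinds of step:

- *Skip:* take $\chi=0$, at cost $0$.
- *Refine:* choose integers $v\ge M/j_k$ and $\mu\ge1$, and take $\chi$ from the corresponding list, at cost $(5C_0+2)v\mu^2$.

Whatever the earlier steps were, the sum of $e^{-\text{cost}}$ over the choices at step $k$ is at most

$$1+\sum_{v\ge M/j_k}\ \sum_{\mu\ge1}e^{-2v\mu^2}\le1+j_k/M.$$

The product of these bounds is at most $e^6$. Let $\mathcal W$ be the set of outputs of runs, and let $L(f)$ be $7$ plus the least total cost of a run with output $f$. Then $\sum_fe^{-L(f)}\le\frac12$. Neither $\mathcal W$ nor $L$ depends on $\sigma$, so Lemma 1 applies.

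**The shortfall of a run:** Fix a member. Let $u_i=a_i$ if $\sigma_i=1$, and $u_i=b_i$ otherwise. Then $\langle\sigma,u\rangle=N(P_N'a-P_Nb)$, and $\xi_i(f)$ is at most the distance from $f_i$ to $[a_i,b_i]$.

Consider the condition that $f_i\le b_i$ and $a_i\le f_i+R_k$ just before step $k$. It holds at the start. If $\chi$ does not conflict with the member's concept at $i$, then it holds after the step, with $R_{k-1}$ in place of $R_k$. Indeed, $\chi_i=1$ then implies $b_i\ge f_i+j_k$, and $\chi_i=0$ implies $a_i\le f_i+R_{k-1}$.

Thus a coordinate without conflicts ends in $[a_i,b_i]$. If its first conflict is at step $k$, then $f_i$ grows by at most $R_k$ from that step on, and ends within $R_k$ of $[a_i,b_i]$. The output therefore satisfies

$$\|\xi(f)\|^2\le36\sum_kj_k^2\cdot(\text{number of conflicts at step }k).\tag{14}$$

Let $\nu_j$ be the fraction of the $2N$ examples with $a\ge3j-2$. Since $f\ge0$, skipping a step of size $j$ causes at most $2N\nu_j$ conflicts.

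**Choosing the chain:** We always skip the sizes with $\nu_j=0$, and omit them from the sums below. If all sizes are omitted, then every $a_i$ is zero, and (15) below is trivial. For the other sizes, put

$$\lambda_j=\ln(e^2/\nu_j),\qquad h_j=v_j\lambda_j^2+z,\qquad r_j=j\sqrt{2N\nu_j},\qquad l_j=\left\lfloor\log_2\bigl(\sqrt{h_j}/r_j\bigr)\right\rfloor.$$

We balance error against cost at each level, in the spirit of [19]. For each integer $l$, let $f^{(l)}$ be the output of the following run. A step of size $j$ is skipped if $l<l_j$. Otherwise it is refined with $v=v_j$ and $\mu=\lceil\lambda_j\rceil+2(l-l_j)$, using a vector with at most $2Ne^{-\mu}\le2N\nu_j4^{-(l-l_j)}$ conflicts. By (14),

$$\|\xi(f^{(l)})\|^2\le108A_l,\qquad A_l=\sum_jr_j^2\,4^{-(l-l_j)_+}.$$

Let $l_*=\min_jl_j$. Then $f^{(l_*-1)}=0$, and for large $l$ there are no conflicts. Hence $f^{(l_*)},f^{(l_*+1)},\dots$ gives a finite chain that ends with zero shortfall. Since $\mu\le2\lambda_j(1+l-l_j)$, for $l\ge l_*$ we have

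$$\sum_{l'=l_*}^lL(f^{(l')})+\ln\frac1\delta\le CB_l,\qquad B_l=\sum_{j:\,l_j\le l}h_j(1+l-l_j)^3.$$

Here the additive constants $7$ and the term $\ln(1/\delta)$ are absorbed by a size $j$ with $l_j=l_*$.

Note that $A_{l-1}\le4A_l$. On the event of Lemma 1, summing geometric series separately for each $j$ gives

$$\begin{aligned}\langle\sigma,u\rangle&\le C\sum_{l\ge l_*}\sqrt{A_lB_l}\le C\sum_{l\in\mathbb Z}\bigl(2^lA_l+2^{-l}B_l\bigr)\\&\le C\sum_j\bigl(2^{l_j}r_j^2+2^{-l_j}h_j\bigr)\le C\sum_jr_j\sqrt{h_j}.\end{aligned}$$

We now remove the conditioning. With probability at least $1-\delta$ over both samples, every member satisfies

$$P_N'a-P_Nb\le C\sum_{j\in J}j\,\Psi(v_j,\nu_j).\tag{15}$$

**Removing the ghost sample:** Fix $\mathcal S$ and one member. Since $a\ge3j-2$ implies $b\ge j$, the mean of $\nu_j$ over the ghost sample is at most $q_j$. By concavity and Markov's inequality, with probability at least $3/4$,

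$$\sum_{j\in J}j\,\Psi(v_j,\nu_j)\le4\sum_{j\in J}j\,\Psi(v_j,q_j).$$

Next, $a\le\sum_{j\in J}3j[\![a\ge3j-2]\!]$ pointwise, so $\sqrt{Pa^2}\le3\sum_{j\in J}j\sqrt{p_j}$. By Chebyshev's inequality, with probability at least $3/4$,

$$Pa-P_N'a\le6\sum_{j\in J}j\sqrt{p_j/N}\le6\sum_{j\in J}j\,\Psi(v_j,q_j).$$

Therefore, if some member violates (12) on $\mathcal S$ with a sufficiently large $C$, then (15) fails with conditional probability at least $1/2$. Hence (12) fails with probability at most $2\delta$.

**Replacing $q_j$ by $t_j$:** Fix $j\in J$. The pairs $\bigl([\![a\ge3j-2]\!],[\![b\ge j]\!]\bigr)$ are interval losses with values in $\{0,1\}$. If they shatter some examples with gap $1$, then the original members shatter them with gap $2j-1$ and levels $s_i=j-1$. Thus they form a graded family, with the single grade $v_j$.

Apply (12) to this family, with $\delta j/(2M)$ in place of $\delta$. This increases $z$ by $\ln(2M/j)\le v_j$, which changes $\Psi(v_j,\cdot)$ by at most a constant factor. By a union bound, except with probability $2\delta$, all members and all $j\in J$ satisfy

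$$q_j\le t_j+C\Psi(v_j,q_j).$$

We drop the index $j$ and distinguish three cases.

- If $q\le2t$, then $\Psi(v,q)\le\sqrt2\,\Psi(v,t)$.
- If $q\le v/N$, then $\Psi(v,q)\le\Psi(v,\min\{1,v/N\})\le C\beta(v)$.
- Otherwise $v/N<q\le2C\Psi(v,q)$. Then $\Psi(v,q)\le2C\Psi(v,q)^2/q$, and $\Psi(v,q)^2/q\le\bigl(\sqrt v\ln(e^2N/v)+\sqrt z\bigr)^2/N\le C\beta(v)$.

This proves (13). Replacing $\delta$ by $\delta/4$ changes only the constants. □

### A.3 The Dimension of Thresholded Ensembles

The next lemma shows that free thresholds increase the margin dimension only additively, up to constant factors.

**Lemma 4.** *Let $\gamma>0$, and assign to each of the inputs $x_1,\dots,x_m$ an index $q_i\in\{1,\dots,Q\}$. Suppose that for every $\epsilon\in\{-1,1\}^m$ there are $H\in\mathcal F$ and $\vartheta\in\mathbb R^Q$ with $\epsilon_i(H(x_i)-\vartheta_{q_i})\ge\gamma$ for all $i$. Then $m\le5\bigl(V(\gamma/2)+Q\bigr)$.*

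*Proof.* Identify each potential with its vector of values in $\mathbb R^m$. Let $F$ be the convex hull of the $2^m$ witnesses and their negatives, and let $U=[-1,1]^m$. The vectors $(\vartheta_{q_i})_{i\le m}$ form a subspace $W$ of dimension at most $Q$.

We first show that $F+W$ contains $\gamma U$. Let $y_\epsilon\in F+W$ be the vector $(H(x_i)-\vartheta_{q_i})_i$ given for $\epsilon$. If some $t\in\gamma U$ were outside the convex hull of the $y_\epsilon$, some $\zeta$ would satisfy $\langle\zeta,y_\epsilon-t\rangle<0$ for all $\epsilon$. This fails when $\epsilon$ agrees with the signs of $\zeta$.

We can thus write $\gamma\epsilon=H_\epsilon+c_\epsilon$, where $H_\epsilon\in F$ and $c_\epsilon$ lies in $B=W\cap(F+\gamma U)$. The set $B$ is a symmetric convex body in $W$. By the usual volume argument, at most $9^Q$ translates of $B/4$ cover it. One translate $c_0+B/4$ therefore contains $c_\epsilon$ for all $\epsilon$ in a set $\Sigma$ of size at least $2^m9^{-Q}$.

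For $\epsilon\in\Sigma$, write $c_\epsilon=c_0+(H_\epsilon'+\gamma u_\epsilon)/4$, with $H_\epsilon'\in F$ and $u_\epsilon\in U$. Then $\tilde H_\epsilon=\frac45H_\epsilon+\frac15H_\epsilon'$ belongs to $F$, and for every $i$,

$$\epsilon_i\left(\tilde H_\epsilon+\tfrac45c_0\right)_i=\tfrac45\gamma\left(1-\tfrac14\epsilon_iu_{\epsilon,i}\right)\ge\tfrac35\gamma.$$

Suppose that $\Sigma$ shatters a set $I$ of coordinates. Given a sign pattern on $I$, choose $\epsilon,\epsilon'\in\Sigma$ that extend this pattern and its negative. Then $(\tilde H_\epsilon-\tilde H_{\epsilon'})/2\in F$ realizes the pattern with margin at least $3\gamma/5$. Hence $|I|\le V(\gamma/2)$. By Sauer's lemma,

$$2^m9^{-Q}\le\sum_{i\le V(\gamma/2)}\binom mi\le4^{V(\gamma/2)}(5/4)^m.$$

Taking logarithms and using $\ln9<5\ln(8/5)$ proves the lemma. □

### A.4 Combining the Steps

Let $M=K-1$. For each pair $(G,\Delta)$ with $V(\Delta/4)<\infty$, define the interval loss

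$$a(x,y)=\sum_{k\ge y}[\![\theta_k\le H(x)]\!],\qquad b(x,y)=\sum_{k\ge y}[\![\theta_k\le H(x)+\Delta]\!],$$

and attach to it the integers $v_j$ of (3).

**The family is graded:** Suppose that the members with $v_j\le v$ shatter $m$ examples $(x_i,y_i)$ with gap $2j-1$ and levels $s_i$. Let $2\gamma$ be the smallest value of $\Delta_j$ among the $2^m$ witnesses.

Some witness has $a(x_i,y_i)\ge s_i+2j-1$, so the indices $y_i+s_i,\dots,y_i+s_i+2j-2$ are all at most $K-1$. These $2j-1$ consecutive indices contain a block $\{(q-1)j+1,\dots,qj\}$. Here $q\le K/j$ depends on $i$, but not on the witness. Since the thresholds are ordered, every witness satisfies

$$\begin{aligned}a(x_i,y_i)\ge s_i+2j-1&\ \Longrightarrow\ H(x_i)\ge\theta_{qj},\\ b(x_i,y_i)\le s_i&\ \Longrightarrow\ H(x_i)<\theta_{(q-1)j+1}-\Delta\le\theta_{qj}-2\gamma.\end{aligned}$$

Lemma 4 with $\vartheta_q=\theta_{qj}-\gamma$ gives $m\le5\bigl(V(\gamma/2)+K/j\bigr)\le5v$. Thus Lemma 3 applies.

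**The two sides:** The pair $(a,b)$ counts the margins with $k\ge y$ that are at most $0$ and at most $\Delta$, respectively. Let $(a',b')$ count those with $k<y$. The reflection $(H,\theta_k,y)\mapsto(-H,-\theta_{K-k},K+1-y)$ exchanges the two pairs and preserves all spans. Hence Lemma 3 applies to $(a',b')$ as well. We use it for each family with $\delta/2$, and add the results. This bounds $E_A(G,\mathcal D)-E_A(G,\mathcal S_u,\Delta)$, because

$$|G(x)-y|\le a(x,y)+a'(x,y),\qquad b+b'=\ell_\Delta.$$

**The final sums:** Every nonnegative nonincreasing sequence $T_j$ satisfies $\sum_{j\in J}jT_j\le2\sum_{j=1}^MT_j$. Both $v_j$ and $\tau_j$ are nonincreasing in $j$.

Theorem 1 now follows from (12), since $\Psi(v_j,q_j)\le(2\sqrt{v_j}+\sqrt z)/\sqrt N$ and $\sum_{j<K}\sqrt{\lceil K/j\rceil}\le3K$. Theorem 2 follows from (12) and (13), since $t_j\le\tau_j$ for both families. □
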